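\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title[Stable hereditary coupling rules]{Stable hereditary coupling rules\\ on connected spaces without cut points\\ are entropic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A coupling rule selects one coupling for every two finite measures of equal mass. It is stable if it is weakly continuous, and hereditary if the restriction of a selected coupling to a product set is again selected. We determine all stable hereditary rules on connected Polish spaces without cut points, such as $\R^d$ with $d\geq2$. No cost, variational principle or positivity is assumed. Every such rule is the Kullback--Leibler relaxation of an optimal transport problem with a continuous $[-\infty,\infty]$-valued cost, extended by continuity from generic finitely supported marginals. We characterize exactly the costs that occur.
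\end{abstract}
\maketitle

\section{Introduction}
Let $X,Y$ be Polish spaces and $c$ a bounded continuous function on $X\times Y$. For finite measures $\mu$ on $X$ and $\nu$ on $Y$ of equal mass, the \emph{optimal transport problem} is to minimize $\int c\,d\pi$ over the couplings $\pi$ of $\mu,\nu$. The minimizers have two basic properties: a weak limit of minimizers is a minimizer, and a restriction of a minimizer is a minimizer for its own marginals \cite[Theorems~5.20 and~4.6]{Vi}. In general they are not unique.

A relaxation restores uniqueness by adding a strictly convex function. The standard choice, popularized by Cuturi~\cite{Cu}, is the \emph{entropic} or \emph{Kullback--Leibler relaxation}, in which one minimizes
\begin{equation}\label{kl}
\int c\,d\pi+\gamma\int\log\frac{d\pi}{d(\mu\otimes\nu)}\,d\pi,\qquad\gamma>0.
\end{equation}
Its minimizer depends continuously on the marginals~\cite{GNB}, and the restriction property survives for product sets.

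Takatsu~\cite{Ta} studied the relaxation on finite sets by a general Bregman divergence with base point $\mu\otimes\nu$, and proved the continuity of the minimizer in the marginals. If the base point is held fixed, the objective is a sum of fixed functions of the entries, so the restriction property holds as well. On finite sets, therefore, many strictly convex functions do as well as $r\log r$. On continuous spaces, other divergences from $\mu\otimes\nu$ can still give stability~\cite{BEZ}, but a restriction changes the base point. We ask which relaxations keep both properties.

We answer this without assuming that anything is minimized. A \emph{coupling rule} is any map assigning to $(\mu,\nu)$ one of its couplings. It is \emph{stable} if it is weakly continuous, and \emph{hereditary} if its image is closed under restriction to product sets. Our main result (Theorem~\ref{main}) is the following.
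\begin{quote}\itshape
Let $X,Y$ be connected Polish spaces with more than one point and without cut points. Then the stable hereditary rules correspond bijectively to the admissible kernels $K=e^{-c}$, taken modulo positive continuous factors $a(x)b(y)$. The rule of $K$ minimizes \eqref{kl}, with $\gamma=1$, whenever $\mu,\nu$ are finitely supported and $c$ is finite on $\supp\mu\times\supp\nu$, and this determines it.
\end{quote}
An admissible kernel is a continuous function $K:X\times Y\to[0,\infty]$ whose zeros and poles satisfy three explicit conditions (Definition~\ref{kernel}). Two are combinatorial, and the third says that the poles have zero $K$-capacity. Thus the cost, the variational principle and the function $r\log r$ are all consequences of the two properties. In particular, no relaxation with both properties is sparse on these spaces.

The closest earlier results are of two kinds. On finite sets, heredity is known as consistency or uniformity. It appears in the axioms for matrix scaling of Balinski and Demange~\cite{BD} and in the work of Moulin and Sethuraman~\cite{MS}. Under further axioms, Moulin related it to separable convex minimization~\cite{Mo17} and, assuming invariance under merging, to the entropy~\cite{Mo16}. Csisz\'ar~\cite{Cs} characterized Bregman and entropic projections among selection rules defined for all linear constraints. On continuous spaces, Ghosal, Nutz and Bernton~\cite{GNB} proved stability for finite continuous costs, and showed that continuity of the cost is necessary within the entropic class. We show that there is no other class, and we treat the infinite costs that the classification produces.

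In Section~2 we derive invariance under diagonal scalings from the two properties. In Section~3 we construct the rule of an admissible kernel (Theorem~\ref{exist}), and in Section~4 we prove the classification. Section~5 contains applications. On a compact space as above, a continuous cost $c\geq0$ vanishing on the diagonal has arbitrarily accurate stable hereditary relaxations that couple each measure to itself by the identity if and only if $c$ satisfies the triangle inequality (Theorem~\ref{blur}). On $\R^d$ with $d\geq2$, invariance under separate translations of the marginals forces a bilinear cost (Corollary~\ref{trans}). Invariance under similarities gives exactly the kernels $|x-y|^{-s}$ with $s\leq0$ or $s\geq d$ (Corollary~\ref{riesz}).

The main theorem is false on the real line, because of the monotone coupling. There we classify the rules only under an additional assumption of positivity or translation invariance (Corollaries~\ref{perfect} and~\ref{trans}).

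\section{Coupling rules}
Throughout, $X$ and $Y$ are nonempty Polish spaces without isolated points. Measures are finite, nonnegative and Borel, and they carry the weak topology. A \emph{pair} $(\mu,\nu)$ consists of a measure on $X$ and a measure on $Y$ of the same mass, and $\Pi(\mu,\nu)$ is the set of its couplings. For a measure $\pi$ on $X\times Y$, we write $\pi_X,\pi_Y$ for its marginals and $\pi(x,y)$ for $\pi(\{(x,y)\})$. The sets $\{x\}\times Y$ and $X\times\{y\}$ are called \emph{rows} and \emph{columns}. We use the convention $0\cdot\infty=0$.

\begin{definition}
A \emph{coupling rule} is a map $\Phi$ on the set of pairs with $\Phi(\mu,\nu)\in\Pi(\mu,\nu)$. Let $\cS$ denote its image. The rule is \emph{stable} if it is continuous. It is \emph{hereditary} if $\pi|_{A\times B}\in\cS$ for all $\pi\in\cS$ and all Borel sets $A\subset X$, $B\subset Y$.
\end{definition}

Giving a rule is the same as giving a set $\cS$ that contains exactly one coupling of each pair. We do not assume homogeneity in the total mass. A rule for probability measures whose image is closed under conditioning on product sets is covered by extending it homogeneously.

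\begin{lemma}\label{closed}
A rule is stable if and only if $\cS$ is closed.
\end{lemma}
\begin{proof}
Since $\cS=\{\pi\mid\pi=\Phi(\pi_X,\pi_Y)\}$, stability implies closedness. Conversely, let $\cS$ be closed and $(\mu_n,\nu_n)\to(\mu,\nu)$. By Prokhorov's theorem the sequence $\Phi(\mu_n,\nu_n)$ is relatively compact. Its limit points lie in $\cS\cap\Pi(\mu,\nu)=\{\Phi(\mu,\nu)\}$.
\end{proof}

In the rest of this section, $\Phi$ is stable and hereditary. The next lemma is where continuous spaces differ from finite ones. Its proof splits an atom and then uses the usual sampling argument for the approximate convexity of subset sums.

\begin{lemma}\label{scaling}
If $\pi\in\cS$ is finitely supported, then $a(x)b(y)\pi\in\cS$ for all functions $a:X\to[0,\infty)$ and $b:Y\to[0,\infty)$.
\end{lemma}
\begin{proof}
Let $\pi\in\Pi(\mu,\nu)$. We first multiply the row of one point $x_0\in\supp\mu$ by $t\in[0,1]$. Regard this row as a vector $r\in\R^{\supp\nu}$, and let $m$ be its mass.

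Fix $k\in\mathbb N$. Let $\mu_n$ be obtained from $\mu$ by replacing the atom at $x_0$ with $k$ atoms of mass $m/k$ at distinct new points, all tending to $x_0$ as $n\to\infty$. Along a subsequence, the rows of $\Phi(\mu_n,\nu)$ at the new points converge to nonnegative vectors $r_1,\dots,r_k$ of mass $m/k$. By stability, $r_1+\dots+r_k=r$ and the other rows converge to those of $\pi$.

Given $I\subset\{1,\dots,k\}$, delete the new rows not indexed by $I$ and let $n\to\infty$. By heredity and Lemma~\ref{closed}, replacing $r$ with $r_I:=\sum_{i\in I}r_i$ in $\pi$ gives an element of $\cS$. If each index belongs to $I$ independently with probability $t$, then
\[
\mathbb E\,\|r_I-tr\|_2^2=t(1-t)\sum_{i=1}^k\|r_i\|_2^2\leq\frac{m^2}{k}.
\]
Letting $k\to\infty$, we see that $r$ may be replaced with $tr$.

The same holds for columns, which proves the lemma for $a,b\leq1$. For $t>1$, it follows that $t^{-1}\Phi(t\mu,t\nu)\in\cS\cap\Pi(\mu,\nu)$, hence $t\pi=\Phi(t\mu,t\nu)\in\cS$. This gives the general case.
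\end{proof}

For $x\neq x'$ and $y\neq y'$, let $p$ be the mass of $\Phi(\delta_x+\delta_{x'},\delta_y+\delta_{y'})$ at $(x,y)$, and set
\[
\Delta(x,x';y,y'):=2\log\frac{p}{1-p}\in[-\infty,\infty].
\]
By stability, $\Delta$ is continuous on the set of such quadruples. It changes sign when $x,x'$ are exchanged, and when $y,y'$ are exchanged. We put $\Delta:=0$ if $x=x'$ or $y=y'$, without claiming continuity there.

\begin{lemma}\label{ratio}
Let $\pi\in\cS$ be finitely supported, $x\neq x'$ and $y\neq y'$. Then
\[
\Delta(x,x';y,y')=\log\frac{\pi(x,y)\pi(x',y')}{\pi(x,y')\pi(x',y)}
\]
unless the numerator and the denominator both vanish.
\end{lemma}
\begin{proof}
By antisymmetry we may assume that the numerator is positive. By Lemma~\ref{scaling} we may further assume that $\pi$ is the matrix
$\left(\begin{smallmatrix}1&s\\t&1\end{smallmatrix}\right)$ on $\{x,x'\}\times\{y,y'\}$. The same lemma allows us to replace $(s,t)$ with $(\theta s,t/\theta)$ for any $\theta>0$. Since $\cS$ is closed, we may replace both $s$ and $t$ with $\sqrt{st}$, even if $st=0$. Dividing by $1+\sqrt{st}$ gives an element of $\cS$ with unit row and column sums. Thus $p/(1-p)=1/\sqrt{st}$.
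\end{proof}

\begin{lemma}\label{cocycle}
We have
\[
\Delta(x_1,x_2;y,y')+\Delta(x_2,x_3;y,y')=\Delta(x_1,x_3;y,y')
\]
unless the two terms on the left are infinite with opposite signs. The analogous identity holds in the second pair of variables.
\end{lemma}
\begin{proof}
We may assume that $x_1,x_2,x_3$ are distinct and $y\neq y'$. Let $q_i$ be the mass at $(x_i,y)$ of
\[
\Phi\big(\delta_{x_1}+\delta_{x_2}+\delta_{x_3},\ s\delta_y+(3-s)\delta_{y'}\big),\qquad s\in[0,3].
\]
As $s$ varies, $q_2$ passes continuously from $0$ to $1$. Choose $s$ with $q_2=1/2$. By Lemma~\ref{ratio}, the two terms on the left are $\log\frac{q_1}{1-q_1}$ and $\log\frac{1-q_3}{q_3}$. The right-hand side is $\log\frac{q_1(1-q_3)}{(1-q_1)q_3}$ unless $q_1=q_3\in\{0,1\}$, which is the excluded case.
\end{proof}

\section{Relaxation via singular kernels}
We now describe the rules that appear in the classification.

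\begin{definition}\label{kernel}
Let $K:X\times Y\to[0,\infty]$ be continuous. The points of $K^{-1}(0)$ and $K^{-1}(\infty)$ are its \emph{zeros} and \emph{poles}. We call $K$ a \emph{kernel} if
\begin{itemize}
\item[(K1)] each row and each column contains at most one zero and at most one pole;
\item[(K2)] any zero and any pole lie in a common row or in a common column.
\end{itemize}
A kernel is \emph{admissible} if in addition
\begin{itemize}
\item[(K3)] $\int K\,d(\sigma_X\otimes\sigma_Y)=\infty$ for every measure $\sigma\neq0$ concentrated on the poles.
\end{itemize}
Two kernels $K,K'$ are \emph{equivalent} if $K'(x,y)=a(x)K(x,y)b(y)$ for continuous functions $a,b$ with values in $(0,\infty)$.
\end{definition}

Every continuous function with values in $(0,\infty)$ is admissible. So is the kernel $\exp(-1/|x-y|)$ of the Coulomb cost on $\R^d$.

Fix a kernel $K$. A pair $(\mu,\nu)$ is \emph{regular} if $\mu,\nu$ are finitely supported and $0<K<\infty$ on $\supp\mu\times\supp\nu$. Regular pairs are dense. Indeed, for a finitely supported $\mu$, condition (K1) excludes only finitely many positions for the atoms of $\nu$.

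By Sinkhorn's theorem~\cite{Si}, a positive matrix has exactly one diagonal scaling with prescribed positive row and column sums of equal total. Thus a regular pair has exactly one coupling of the form $K\cdot(a\otimes b)$, where $a,b$ are measures with the same supports as $\mu,\nu$. We call such couplings \emph{elementary}. By the method of Lagrange multipliers, they are the minimizers of \eqref{kl} for $c=-\log K$ and $\gamma=1$ (see \cite[Lemma~3.7]{Ta}). Let $\cS_K$ be the closure of the set of elementary couplings.

A measure $\rho$ on $X\times Y$ is a \emph{Gibbs plan} if
\begin{equation}\label{gibbs}
\rho=K(x,y)e^{\varphi(x)+\psi(y)}\,\rho_X\otimes\rho_Y
\end{equation}
for real Borel functions $\varphi,\psi$. Since $\rho$ is finite, it charges neither the zeros nor the poles. The first part of the next lemma is the classical uniqueness for the Schr\"odinger system (cf.~\cite{Be}).

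\begin{lemma}\label{gibbslemma}
\begin{enumerate}
\item Two Gibbs plans with the same marginals coincide.
\item Let $K$ be admissible and $\rho$ a Gibbs plan. If $\tau$ is concentrated on the poles, $\tau_X\leq\rho_X$ and $\tau_Y\leq\rho_Y$, then $\tau=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The two plans satisfy $\rho'=e^{g(x)-h(y)}\rho$ for real Borel functions $g,h$. Equality of the marginals gives
\[
\int\big(\arctan g(x)-\arctan h(y)\big)\big(e^{g(x)-h(y)}-1\big)\,d\rho=0.
\]
The integrand is positive wherever $g(x)\neq h(y)$. Hence $\rho'=\rho$.

(2) Suppose $\tau\neq0$. After a restriction we may assume that $\varphi(x),\psi(y)\geq-M$ for $\tau$-almost all $(x,y)$. Then $\tau_X\leq e^{M+\varphi}\rho_X$ and $\tau_Y\leq e^{M+\psi}\rho_Y$. Thus $\int K\,d(\tau_X\otimes\tau_Y)\leq e^{2M}\rho(X\times Y)$, contrary to (K3).
\end{proof}

The union of the row and the column through a zero is called its \emph{cross}. By (K1), the crosses of two distinct zeros meet in exactly two points, and neither of these is one of the two zeros.

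\begin{proposition}\label{structure}
Let $K$ be a kernel and $\pi\in\cS_K$. Then at least one of the following holds.
\begin{enumerate}
\item[(a)] $\pi$ is concentrated on the cross of a zero.
\item[(b)] $\pi=\sigma+\rho$, where $\sigma$ is concentrated on the poles and $\rho$ is a Gibbs plan.
\end{enumerate}
\end{proposition}
\begin{proof}
We may assume $\pi\neq0$. Take elementary couplings $\pi_n=K\cdot(a_n\otimes b_n)$ converging to $\pi$. By tightness there are increasing compact sets $A_k\subset X$, $B_k\subset Y$ such that the mass of $\pi_n$ outside $A_k\times B_k$ tends to $0$ as $k\to\infty$, uniformly in $n$. We may assume that $\pi_n(A_1\times B_1)>0$ for all $n$. Write
\[
\pi_n^k:=\pi_n|_{A_k\times B_k},\qquad
(a_n\otimes b_n)|_{A_k\times B_k}=\lambda_n^k\,\alpha_n^k\otimes\beta_n^k
\]
with probability measures $\alpha_n^k,\beta_n^k$. Along a diagonal subsequence, for each $k$, these objects converge as $n\to\infty$ to $\pi^k$, $\lambda^k\in[0,\infty]$, $\alpha^k$ and $\beta^k$. The numbers $\lambda^k$ are nondecreasing, and the measures $\pi^k$ increase to $\pi$.

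Assume first that $\lambda^k=\infty$ for all large $k$, and fix such a $k$. Then
\[
\int\min\{K,1\}\,d(\alpha^k\otimes\beta^k)\leq\lim_{n\to\infty}\frac{\pi_n(X\times Y)}{\lambda_n^k}=0.
\]
So $K$ vanishes on $\supp\alpha^k\times\supp\beta^k$. By (K1), $\alpha^k=\delta_x$ and $\beta^k=\delta_y$ for a zero $z_k=(x,y)$. Let $x'\neq x$ and $y'\neq y$. We have $K(x',y')<\infty$ by (K2) and $K(x',y)>0$ by (K1). Choose open sets $U'\ni x'$, $V'\ni y'$, $V\ni y$ and a constant $M$ such that $y\notin\overline{V'}$, $K\leq M$ on $U'\times V'$ and $K\geq1/M$ on $U'\times V$. Then
\[
\pi_n^k(U'\times V')\leq M^2\,\pi_n^k(U'\times V)\,\frac{\beta_n^k(V')}{\beta_n^k(V)}\xrightarrow{n\to\infty}0.
\]
Hence $\supp\pi^k$ lies in the cross of $z_k$. These supports increase with $k$. If one of them has at least three points, then $z_k$ is eventually constant. Otherwise the supports are eventually constant. In both cases (a) holds.

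Assume next that all $\lambda^k$ are finite. The measures $\omega^k:=\lambda^k\alpha^k\otimes\beta^k$ increase with $k$. By lower semicontinuity, $\int K\,d\omega^k\leq\pi(X\times Y)$, so $\omega^k$ does not charge the poles. If $g$ is bounded, continuous and vanishes on $\{K>M\}$ for some $M$, then $gK$ is bounded and continuous, so $\int g\,d\pi^k=\int gK\,d\omega^k$. Therefore $K\omega^k$ is the restriction of $\pi^k$ to $\{K<\infty\}$, and it increases to $\rho:=\pi|_{\{K<\infty\}}$. We show that $\rho$ is a Gibbs plan. We may assume $\rho\neq0$ and, after discarding some $k$, that $\omega^1\neq0$.

If $0\neq a\otimes b\leq a'\otimes b'$, then $a\ll a'$, $b\ll b'$ and $\|da/da'\|_\infty\|db/db'\|_\infty\leq1$. So we can multiply $a'$ and $b'$ by reciprocal constants to obtain $a\leq a'$ and $b\leq b'$. By induction, $\omega^k=a^k\otimes b^k$ with both factors increasing in $k$. Take measures $\bar a,\bar b$ with $a^k\ll\bar a$ and $b^k\ll\bar b$ for all $k$. Let $u,v$ be the limits in $[0,\infty]$ of the densities of $a^k,b^k$. By monotone convergence,
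\[
\rho=K(x,y)u(x)v(y)\,\bar a\otimes\bar b.
\]
Thus $\rho_X=uw\,\bar a$ and $\rho_Y=vw'\,\bar b$, where $w(x)=\int K(x,\cdot)v\,d\bar b$ and $w'(y)=\int K(\cdot,y)u\,d\bar a$. Since $\rho$ is finite, it is concentrated on the product of the sets $\{0<uw<\infty\}$ and $\{0<vw'<\infty\}$. There $u,v,w,w'$ are positive and finite, and \eqref{gibbs} holds with $\varphi=-\log w$ and $\psi=-\log w'$.
\end{proof}

For kernels without zeros and poles, compare the next theorem with \cite[Theorems~1.3 and~1.4]{GNB}.

\begin{theorem}\label{exist}
Let $K$ be an admissible kernel. There is a unique stable rule $\Phi_K$ that assigns to each regular pair its elementary coupling. This rule is hereditary, and its image is $\cS_K$.
\end{theorem}
\begin{proof}
By the density of regular pairs, there is at most one such rule. By the same density and Prokhorov's theorem, $\cS_K$ meets every $\Pi(\mu,\nu)$. We show that two elements $\pi,\pi'$ of $\cS_K\cap\Pi(\mu,\nu)$ are equal. Let $m$ be their mass.

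Suppose that one of them, say $\pi$, is concentrated on the cross $\Gamma$ of a zero $(x,y)$. Then $\mu(\{x\})+\nu(\{y\})\geq m$. If $\pi'$ were not concentrated on $\Gamma$, Proposition~\ref{structure} would give $\pi'(x,y)=0$. This would imply $\pi'(\Gamma)=\mu(\{x\})+\nu(\{y\})\geq m$, a contradiction. A measure on $\Gamma$ is determined by its marginals, so $\pi=\pi'$.

Otherwise $\pi=\sigma+\rho$ and $\pi'=\sigma'+\rho'$ as in Proposition~\ref{structure}(b). Put $\tau:=(\sigma'-\sigma)^+$. Both projections are injective on the closed set of poles, hence are Borel isomorphisms from it onto Borel sets. Therefore
\[
\tau_X=(\sigma'_X-\sigma_X)^+\leq\mu-\sigma_X=\rho_X,
\]
and likewise $\tau_Y\leq\rho_Y$. By Lemma~\ref{gibbslemma}(2), $\tau=0$. By symmetry $\sigma=\sigma'$, and then $\rho=\rho'$ by Lemma~\ref{gibbslemma}(1).

Thus $\cS_K$ is the image of a rule, which is stable by Lemma~\ref{closed}. For continuous $a,b$ with values in $[0,1]$, multiplication by $a(x)b(y)$ is continuous and preserves elementary couplings, so it preserves $\cS_K$. Heredity follows by approximating $\mathbf 1_A$ in $L^1(\mu)$ and $\mathbf 1_B$ in $L^1(\nu)$ by such functions.
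\end{proof}

A standard energy estimate gives admissible kernels with many poles.

\begin{lemma}\label{capacity}
Let $X=Y$ carry a compatible metric. Let $k:[0,\infty)\to(0,\infty]$ be continuous and nonincreasing, with $k^{-1}(\infty)=\{0\}$. Assume that each compact set can be partitioned into $O(k(r))$ Borel sets of diameter at most $r$ as $r\downarrow0$. Then $k(\dist(x,y))e^{-c(x,y)}$ is admissible for every continuous $c:X\times X\to\R$.
\end{lemma}
\begin{proof}
There are no zeros, and the poles form the diagonal. By inner regularity, it suffices to show that $\int k(\dist)\,d(\tau\otimes\tau)=\infty$ for every compactly supported probability measure $\tau$ on $X$. Let $E_1,\dots,E_N$ be a partition of $\supp\tau$ as in the assumption. Then
\[
\int_{\{\dist\leq r\}}k(\dist)\,d(\tau\otimes\tau)\geq k(r)\sum_{i=1}^N\tau(E_i)^2\geq\frac{k(r)}{N},
\]
which stays away from $0$ as $r\downarrow0$. If the full integral were finite, the diagonal would be null and the left-hand side would tend to $0$.
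\end{proof}

\section{Classification}
In this section $\Phi$ is a stable hereditary rule. We recover a kernel from its function $\Delta$.

We call $(x,y)$ a \emph{pole of $\Phi$} if $\Delta(x,x';y,y')=\infty$ for all $x'\neq x$ and $y'\neq y$. A \emph{zero of $\Phi$} is defined in the same way with $-\infty$. Let $G$ be the set of points that are neither.

\begin{lemma}\label{singular}
The zeros of $\Phi$ and the poles of $\Phi$ form closed sets, and they satisfy \textup{(K1)} and \textup{(K2)}.
\end{lemma}
\begin{proof}
Closedness follows from the continuity of $\Delta$. Two poles or two zeros in one row or column would contradict its antisymmetry. If $(x,y)$ is a pole and $(x',y')$ is a zero with $x\neq x'$ and $y\neq y'$, then
\[
\infty=\Delta(x,x';y,y')=\Delta(x',x;y',y)=-\infty,
\]
which is absurd.
\end{proof}

A connected space is \emph{without cut points} if the complement of each point is connected. This hypothesis is used only in the next lemma. The idea that a continuous ordering produces cut points goes back to Eilenberg~\cite{Ei}.

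\begin{lemma}\label{corner}
Let $X,Y$ be connected and without cut points. Then
\begin{equation}\label{finite}
\Delta(x,x';y,y')\in\R\qquad\text{whenever}\quad\{x,x'\}\times\{y,y'\}\subset G.
\end{equation}
\end{lemma}
\begin{proof}
Fix $y\neq y'$ and write $D(x,x'):=\Delta(x,x';y,y')$. By Lemma~\ref{cocycle}, finiteness of $D(x,x')$ is an equivalence relation on $X$. A class with at least two points is open, because $D$ is continuous off the diagonal. If $\{x\}$ is a class, we call $x$ \emph{extreme for $(y,y')$}. In that case $D(x,\cdot)$ is identically $\infty$ or identically $-\infty$ on the connected set $X\setminus\{x\}$. By antisymmetry, at most two points are extreme.

We claim that the remaining points form one class. Otherwise there are nonextreme points $u,v$ with $D(v,u)=-\infty$. The set $B:=\{z\mid D(z,u)=-\infty\}$ is a union of classes, and it contains $v$ but not $u$. It is closed, since $D(\cdot,u)$ is continuous away from $u$ and the class of $u$ is open. Every nonextreme point of $B$ is interior to $B$. If $z\in B$ is extreme, then $D(z,v)=-\infty$. So all $z'$ near $z$ satisfy $D(z',v)<0$, and hence
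\[
D(z',u)=D(z',v)+D(v,u)=-\infty.
\]
Thus $B$ is also open, which contradicts the connectedness of $X$.

Consequently, if $\Delta(x,x';y,y')$ is infinite, then $x$ or $x'$ is extreme for $(y,y')$. The same statements hold with the roles of $X$ and $Y$ exchanged.

Now let $\Delta(x,x';y,y')$ be infinite. We may assume that $x$ is extreme for $(y,y')$. For every $x''\neq x$ the value $\Delta(x,x'';y,y')$ is infinite, so $y$ or $y'$ is extreme for $(x,x'')$. We may assume that $y$ is extreme for $(x,x'')$ for infinitely many $x''$. Given any $y''\neq y$, the value $\Delta(x,x'';y,y'')$ is infinite for all these $x''$. At most two of them are extreme for $(y,y'')$, so $x$ must be extreme for $(y,y'')$. Thus $\Delta(x,\cdot\,;y,\cdot)$ is infinite on $(X\setminus\{x\})\times(Y\setminus\{y\})$. This set is connected, so the sign is constant and $(x,y)\notin G$.
\end{proof}

\begin{lemma}\label{construct}
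If \eqref{finite} holds, then there is a kernel $K$ with the same zeros and poles as $\Phi$ such that $\Phi$ assigns to each regular pair its elementary coupling.
\end{lemma}
\begin{proof}
For $(x_*,y_*)\in G$, consider the open sets
\[
U:=\{x\neq x_*\mid(x,y_*)\in G\},\qquad V:=\{y\neq y_*\mid(x_*,y)\in G\}.
\]
We call the continuous function $e(x,y):=\Delta(x,x_*;y,y_*)$ on $U\times V$ a \emph{chart}. It equals $\infty$ at poles and $-\infty$ at zeros, and it is finite elsewhere by \eqref{finite}. Lemma~\ref{cocycle}, applied in both pairs of variables, gives
\begin{equation}\label{chart}
\Delta(x,x';y,y')=e(x,y)+e(x',y')-e(x,y')-e(x',y)
\end{equation}
whenever $\{x,x'\}\times\{y,y'\}\subset G\cap(U\times V)$. Every finite subset of $X\times Y$ lies in the domain of a chart. Indeed, we choose first $x_*$ and then $y_*$, and by (K1) only finitely many points are excluded at each step.

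We glue the charts. Choose distinct $x_1,x_2,x_3$ and distinct $y_1,y_2,y_3$ with all $(x_i,y_j)\in G$. By (K1), the three open sets $\{x\mid(x,y_j)\in G\}$ cover $X$, and the three open sets $\{y\mid(x_i,y)\in G\}$ cover $Y$. Let $(\chi_j)$ and $(\theta_i)$ be continuous partitions of unity supported in these sets. For a chart $e$ whose domain contains $(x,y)$ and all $(x_i,y_j)$, put
\begin{equation}\label{glue}
\begin{split}
h(x,y):=e(x,y)-e(x_1,y_1)&-\sum_{j=1}^3\chi_j(x)\big(e(x,y_j)-e(x_1,y_j)\big)\\
&-\sum_{i=1}^3\theta_i(y)\big(e(x_i,y)-e(x_i,y_1)\big).
\end{split}
\end{equation}
The two sums are real continuous functions of $x$ and of $y$, respectively. So $h=\infty$ at poles and $h=-\infty$ at zeros. On $G$, \eqref{chart} gives
\[
h(x,y)=\sum_{i,j=1}^3\chi_j(x)\theta_i(y)\big(\Delta(x,x_i;y,y_j)-\Delta(x_i,x_1;y_j,y_1)\big).
\]
Hence $h$ does not depend on the chart. It is continuous on $X\times Y$, and \eqref{chart} holds with $h$ in place of $e$ whenever $\{x,x'\}\times\{y,y'\}\subset G$. By Lemma~\ref{singular}, $K:=\exp h$ is a kernel.

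Let $(\mu,\nu)$ be regular and $\pi=\Phi(\mu,\nu)$. Suppose that $\pi(x,y)=0$ for some $x\in\supp\mu$ and $y\in\supp\nu$. Then $\pi(x,y')\pi(x',y)>0$ for some $x',y'$, and Lemma~\ref{ratio} contradicts \eqref{finite}. So $\pi$ is a positive matrix on $\supp\mu\times\supp\nu$. By Lemma~\ref{ratio} and \eqref{chart}, all $2\times2$ minors of the matrix $\pi(x,y)/K(x,y)$ vanish. This matrix has rank one, so $\pi$ is elementary.
\end{proof}

\begin{lemma}\label{necessary}
The kernel in Lemma~\ref{construct} is admissible, and $\Phi=\Phi_K$.
\end{lemma}
\begin{proof}
By Theorem~\ref{exist}, it suffices to prove (K3). We first show that every measure $\sigma$ concentrated on the poles belongs to $\cS$. Since $\cS$ is closed, we may assume $\sigma=\sum_{i=1}^lw_i\delta_{(x_i,y_i)}$ with distinct poles $(x_i,y_i)$. Let $\pi=\Phi(\sigma_X,\sigma_Y)$. If $\pi(x_i,y_i)<w_i$, then $\pi(x_i,y')\pi(x',y_i)>0$ for some $x'\neq x_i$ and $y'\neq y_i$. Lemma~\ref{ratio} then gives $\Delta(x_i,x';y_i,y')<\infty$, which is impossible at a pole. Thus $\pi=\sigma$.

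Suppose that $\sigma$ violates (K3), that is,
\[
I:=\int K\,d(\sigma_X\otimes\sigma_Y)<\infty.
\]
We may assume that $\sigma$ is a compactly supported probability measure. The poles are null for $\sigma_X\otimes\sigma_Y$, so $\sigma$ has no atoms and there are infinitely many poles. By (K1) and (K2) there is no zero. Hence $K\geq\kappa$ on $\supp\sigma_X\times\supp\sigma_Y$ for some $\kappa>0$.

Let $\mu_n,\nu_n$ be the empirical measures of two independent i.i.d.\ sequences with laws $\sigma_X,\sigma_Y$. Almost surely, the pairs $(\mu_n,\nu_n)$ are regular and converge to $(\sigma_X,\sigma_Y)$. Then $\pi_n:=\Phi(\mu_n,\nu_n)\to\sigma$. Write $\pi_n=r_nK\,\mu_n\otimes\nu_n$, where $\log r_n$ is the sum of a function of $x$ and a function of $y$. Since $\pi_n$ and $\mu_n\otimes\nu_n$ have the same marginals, Jensen's inequality gives
\[
\int\log r_n\,d\pi_n=\int\log r_n\,d(\mu_n\otimes\nu_n)\leq\log\int r_n\,d(\mu_n\otimes\nu_n)\leq-\log\kappa.
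\]
Let $t,M>0$ and $E:=\{K>M\}$. Again by Jensen's inequality,
\[
t\pi_n(E)+\log\kappa\leq\int(t\mathbf 1_E-\log r_n)\,d\pi_n\leq\log\int e^{t\mathbf 1_E}K\,d(\mu_n\otimes\nu_n).
\]
The set $E$ is open and $\sigma(E)=1$, so $\pi_n(E)\to1$ almost surely. We take expectations, use the concavity of the logarithm and let $n\to\infty$ to obtain
\[
t+\log\kappa\leq\log\int e^{t\mathbf 1_E}K\,d(\sigma_X\otimes\sigma_Y).
\]
As $M\to\infty$, the right-hand side tends to $\log I$. Since $t$ is arbitrary, this is a contradiction.
\end{proof}

\begin{theorem}\label{main}
Let $X,Y$ be connected Polish spaces with more than one point and without cut points. A coupling rule is stable and hereditary if and only if it equals $\Phi_K$ for an admissible kernel $K$. Two admissible kernels give the same rule if and only if they are equivalent.
\end{theorem}
\begin{proof}
The spaces have no isolated points, so the first assertion follows from Theorem~\ref{exist} and Lemmas~\ref{corner}--\ref{necessary}. Equivalent kernels have the same elementary couplings, hence the same rule.

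Conversely, let $\Phi=\Phi_K$. Then \eqref{chart} holds with $\log K$ in place of $e$ whenever the four terms are finite. By continuity, it also holds when only the first term is infinite. For a given $(x,y)$, the last three terms are finite for a dense set of $(x',y')$. It follows that $K$ and $\Phi$ have the same zeros and poles, and that every chart has the form $\log K(x,y)+A(x)+B(y)$ with real $A,B$.

The right-hand side of \eqref{glue} does not change when $A(x)+B(y)$ is added to $e$. So \eqref{glue} holds on all of $X\times Y$ with $\log K$ in place of $e$. Thus $K$ is equivalent to $\exp h$, which was constructed from $\Phi$ alone.
\end{proof}

Connectedness can be replaced with a positivity assumption.

\begin{corollary}\label{perfect}
Let $X,Y$ be Polish spaces without isolated points. For a rule $\Phi$, the following conditions are equivalent.
\begin{enumerate}
\item $\Phi$ is stable and hereditary, and $\Phi(\delta_x+\delta_{x'},\delta_y+\delta_{y'})$ has four atoms whenever $x\neq x'$ and $y\neq y'$.
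\item $\Phi=\Phi_K$ with $K=e^{-c}$ for a continuous function $c:X\times Y\to\R$.
\end{enumerate}
\end{corollary}
\begin{proof}
Under (1), $\Delta$ is finite everywhere. So $G=X\times Y$, and Lemmas~\ref{construct} and~\ref{necessary} apply. The converse follows from Theorem~\ref{exist}.
\end{proof}

\begin{remark}\label{line}
The assumption on cut points cannot be dropped from Theorem~\ref{main}. On $\R\times\R$, the measures with monotone nondecreasing support form a closed set. This set is preserved by restriction and contains exactly one coupling of each pair. For the resulting \emph{monotone rule}, $\Delta$ is infinite whenever $x\neq x'$ and $y\neq y'$, so it is not of the form $\Phi_K$. Reflecting one factor gives the \emph{antitone rule}.
\end{remark}

\begin{remark}
In the setting of Theorem~\ref{main}, the support of $\Phi(\mu,\nu)$ is all of $\supp\mu\times\supp\nu$ for a dense set of finitely supported pairs. In this sense no stable hereditary rule is sparse. In particular, such a rule cannot always select optimal couplings for a bounded continuous cost, unless the cost has the form $A(x)+B(y)$. Indeed, if an optimal coupling charges all of $\{x,x'\}\times\{y,y'\}$, then $c(x,y)+c(x',y')=c(x,y')+c(x',y)$.
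\end{remark}

\section{Blur and symmetry}
Let $X=Y$. The usual entropic relaxation moves mass even when $\mu=\nu$. We call a rule \emph{blur-free} if $\Phi(\mu,\mu)$ is concentrated on the diagonal for every $\mu$. We determine when this property is compatible with stability, heredity and accuracy. For a cost $c$, define the error of a rule by
\[
\mathcal E_c(\Phi):=\sup_{\mu,\nu}\left(\int c\,d\Phi(\mu,\nu)-\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi\right),
\]
where the supremum is over probability measures.

\begin{theorem}\label{blur}
Let $X=Y$ be a compact connected metric space with more than one point and without cut points. Let $c:X\times X\to[0,\infty)$ be continuous and vanish on the diagonal.
\begin{enumerate}
\item A stable hereditary rule $\Phi$ is blur-free if and only if its poles are the points of the diagonal. In this case $\Phi(\mu,\nu)$ always leaves the common part $\mu\wedge\nu$ in place, and
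\begin{equation}\label{defect}
\mathcal E_c(\Phi)\geq\frac12\max_{x,y,z\in X}\big(c(x,z)-c(x,y)-c(y,z)\big).
\end{equation}
\item There are stable, hereditary, blur-free rules with arbitrarily small error if and only if $c$ satisfies the triangle inequality.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) If $\Phi$ is blur-free, then $\Delta(x,x';x,x')=\infty$ for $x\neq x'$. So $(x,x)$ is not a zero. It does not lie in the open set $G$ either, by \eqref{finite} with $x'$ close to $x$. Thus the diagonal consists of poles, and by (K1) there are no others.

Conversely, let the poles form the diagonal. There is no zero by (K2). By Theorem~\ref{main} and Proposition~\ref{structure}, $\Phi(\mu,\nu)=\sigma+\rho$ with $\sigma$ on the diagonal and $\rho$ a Gibbs plan. Lemma~\ref{gibbslemma}(2) gives $\rho_X\wedge\rho_Y=0$, so $\sigma_X=\sigma_Y=\mu\wedge\nu$. In particular $\Phi$ is blur-free.

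For distinct $x,y,z$, the rule therefore couples $(\delta_x+\delta_y)/2$ with $(\delta_y+\delta_z)/2$ at cost $c(x,z)/2$. Another coupling has cost $(c(x,y)+c(y,z))/2$. Triples with a repeated point contribute at most $0$ to the maximum, so \eqref{defect} follows.

(2) The necessity follows from \eqref{defect}. Assume the triangle inequality. Let $N(r)$ be the least size of a Borel partition of $X$ into sets of diameter at most $r$. The function
\[
k(r):=\frac1r+\frac2r\int_{r/2}^rN(t)\,dt,\qquad k(0):=\infty,
\]
is continuous, nonincreasing and at least $N(r)$. By Lemma~\ref{capacity} and (1), the kernel $K_\gamma:=k(\dist)e^{-c/\gamma}$ gives a stable, hereditary, blur-free rule for each $\gamma>0$.

Suppose that the errors of these rules do not tend to $0$ as $\gamma\downarrow0$. The optimal cost is continuous in the marginals, and elementary couplings are dense in $\cS_{K_\gamma}$. So by compactness there are $\gamma_n\downarrow0$ and probability measures $\pi_n$, elementary for $K_{\gamma_n}$, whose limit $\pi$ is not optimal for its marginals. We show that $\supp\pi$ is $c$-cyclically monotone, adapting an argument of Bernton, Ghosal and Nutz~\cite{BGN}. This is a contradiction, because cyclical monotonicity of the support implies optimality for a continuous cost on a compact space \cite[Theorem~5.10]{Vi}.

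Let $(x_1,y_1),\dots,(x_l,y_l)\in\supp\pi$ and $y_{l+1}:=y_1$. Suppose that
\begin{equation}\label{cycle}
\sum_{i=1}^lc(x_i,y_i)>\sum_{i=1}^lc(x_i,y_{i+1})+\eta
\end{equation}
for some $\eta>0$. Deleting a diagonal point from the cycle leaves the left-hand side unchanged. By the triangle inequality, it does not increase the right-hand side. So we may assume $x_i\neq y_i$ for all $i$. Choose open neighborhoods $U_i\times V_i$ of the points $(x_i,y_i)$, at positive distance from the diagonal, on which \eqref{cycle} remains valid. The function $k(\dist)$ is bounded above on these sets, and it is at least $1$ everywhere. The product form of $\pi_n$ therefore gives
\[
\prod_{i=1}^l\pi_n(U_i\times V_i)\leq Me^{-\eta/\gamma_n}\prod_{i=1}^l\pi_n(U_i\times V_{i+1})\xrightarrow{n\to\infty}0,
\]
where $V_{l+1}:=V_1$ and $M$ is independent of $n$. This contradicts $\pi(U_i\times V_i)>0$ for all $i$.
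\end{proof}

\begin{remark}
For the cost $|x-y|^2$ on the closed unit ball of $\R^d$ with $d\geq2$, every stable, hereditary, blur-free rule has error at least $1$ by \eqref{defect}. For $d=1$, the monotone rule has all three properties and has error $0$.
\end{remark}

We turn to $X=Y=\R^d$. A rule is \emph{invariant} under a homeomorphism $(x,y)\mapsto(gx,g'y)$ if the push-forward maps $\cS$ onto itself. Then $\Delta$, the zeros and the poles are invariant as well. Conversely, $\Phi_K$ is invariant if $K(gx,g'y)$ is equivalent to $K$.

\begin{corollary}\label{trans}
For $d\geq2$, the stable hereditary rules on $\R^d$ that are invariant under all translations of $\R^d\times\R^d$ are exactly the rules $\Phi_K$ with $K=\exp\langle x,Ay\rangle$, where $A$ is a real $d\times d$ matrix. For $d=1$, one must add the monotone and antitone rules, and no others.
\end{corollary}
\begin{proof}
The listed rules are invariant. For an invariant rule, we can write $\Delta(x,x';y,y')=B(x-x',y-y')$.

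Let $d\geq2$ and $\Phi=\Phi_K$. The zeros and the poles are translation invariant, so there are none by (K1). Thus $B$ is finite, and it is continuous because
\[
B(x,y)=\log\frac{K(x,y)K(0,0)}{K(x,0)K(0,y)}.
\]
By Lemma~\ref{cocycle}, $B$ is additive in each variable, hence bilinear. The displayed formula shows that $K$ is equivalent to $\exp B$.

Let $d=1$. Lemma~\ref{cocycle} gives $B(u,v)=uvB(1,1)$ for positive rational $u,v$, and then for all $u,v>0$ by continuity. If $B(1,1)$ is finite, we use Corollary~\ref{perfect} and conclude as before. If $B(1,1)=\infty$, then every finitely supported element of $\cS$ has monotone support by Lemma~\ref{ratio}. By stability, $\Phi$ is the monotone rule. The case $B(1,1)=-\infty$ gives the antitone rule.
\end{proof}

If a rule $\Phi_K$ in Corollary~\ref{trans} is also invariant under $(x,y)\mapsto(gx,gy)$ for all orthogonal $g$, then $A$ is scalar. So $K$ is equivalent to $\exp(-\beta|x-y|^2)$ for some $\beta\in\R$. For $\beta>0$, this is the entropic relaxation of the quadratic cost.

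\begin{corollary}\label{riesz}
Let $d\geq2$. The stable hereditary rules on $\R^d$ that are invariant under $(x,y)\mapsto(gx,gy)$ for all similarities $g$, including reflections, are exactly the rules $\Phi_K$ with
\[
K(x,y)=|x-y|^{-s},\qquad s\in(-\infty,0]\cup[d,\infty).
\]
Here $K\equiv1$ for $s=0$.
\end{corollary}
\begin{proof}
The kernel $|x-y|^{-s}$ has no poles for $s\leq0$, and it is admissible for $s\geq d$ by Lemma~\ref{capacity}. For $0<s<d$, the Lebesgue measure of a ball, placed on the diagonal, violates (K3). A similarity multiplies the kernel by a constant. So it remains to show that the kernel $K$ of an invariant rule is equivalent to $|x-y|^{-s}$ for some $s\in\R$.

Similarities act transitively on the complement of the diagonal. By (K1), $h:=\log K$ is finite there. If $y,y'$ lie on the bisecting hyperplane of $x\neq x'$, the reflection in this hyperplane gives $\Delta(x,x';y,y')=0$. Hence
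\[
\omega(x,x'):=h(x,y)-h(x',y)
\]
does not depend on the choice of $y$ in this hyperplane. Taking the midpoint for $y$ shows that $\omega$ is continuous off the diagonal. Taking a circumcenter shows that $\omega(x,x')+\omega(x',x'')=\omega(x,x'')$ for noncollinear triples. By continuity, this holds for all triples of distinct points. Since $\omega$ is antisymmetric, $\omega(x,x')=A(x)-A(x')$ for a continuous function $A$. The same argument in the second variable gives a continuous function $B$.

The function $h(x,y)-A(x)-B(y)$ is unchanged when one of the two points moves on a sphere centered at the other. Since $d\geq2$, any two pairs at the same positive distance are joined by finitely many such moves. So this function equals $H(|x-y|)$ with $H$ continuous on $(0,\infty)$.

For $\lambda>0$, put $H_\lambda(r):=H(\lambda r)-H(r)$. The invariance of $\Delta$ under dilations gives
\[
H_\lambda(|x-y|)-H_\lambda(|x'-y|)=H_\lambda(|x-y'|)-H_\lambda(|x'-y'|)
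\]
for $y,y'\notin\{x,x'\}$. Taking $y'$ equidistant from $x,x'$ shows that $H_\lambda$ is constant. Thus $H(\lambda r)=H(\lambda)+H(r)-H(1)$, and $H(r)=H(1)-s\log r$ for some $s\in\R$. The resulting equivalence of kernels extends to the diagonal by continuity.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BD} M.~L. Balinski and G.~Demange, \emph{An axiomatic approach to proportionality between matrices}, Math. Oper. Res. \textbf{14} (1989), 700--719.
\bibitem{BEZ} E.~Bayraktar, S.~Eckstein and X.~Zhang, \emph{Stability and sample complexity of divergence regularized optimal transport}, arXiv:2212.00367.
\bibitem{BGN} E.~Bernton, P.~Ghosal and M.~Nutz, \emph{Entropic optimal transport: geometry and large deviations}, Duke Math. J. \textbf{171} (2022), 3363--3400.
\bibitem{Be} A.~Beurling, \emph{An automorphism of product measures}, Ann. of Math. (2) \textbf{72} (1960), 189--200.
\bibitem{Cs} I.~Csisz\'ar, \emph{Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems}, Ann. Statist. \textbf{19} (1991), 2032--2066.
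\bibitem{Cu} M.~Cuturi, \emph{Sinkhorn distances: lightspeed computation of optimal transport}, Advances in Neural Information Processing Systems \textbf{26} (2013), 2292--2300.
\bibitem{Ei} S.~Eilenberg, \emph{Ordered topological spaces}, Amer. J. Math. \textbf{63} (1941), 39--45.
\bibitem{GNB} P.~Ghosal, M.~Nutz and E.~Bernton, \emph{Stability of entropic optimal transport and Schr\"odinger bridges}, J. Funct. Anal. \textbf{283} (2022), 109622.
\bibitem{Mo16} H.~Moulin, \emph{Entropy, desegregation, and proportional rationing}, J. Econom. Theory \textbf{162} (2016), 1--20.
\bibitem{Mo17} H.~Moulin, \emph{Consistent bilateral assignment}, Math. Social Sci. \textbf{90} (2017), 43--55.
\bibitem{MS} H.~Moulin and J.~Sethuraman, \emph{The bipartite rationing problem}, Oper. Res. \textbf{61} (2013), 1087--1100.
\bibitem{Si} R.~Sinkhorn, \emph{Diagonal equivalence to matrices with prescribed row and column sums}, Amer. Math. Monthly \textbf{74} (1967), 402--405.
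\bibitem{Ta} A.~Takatsu, \emph{Relaxation of optimal transport problem via strictly convex functions}, arXiv:2102.07336.
\bibitem{Vi} C.~Villani, \emph{Optimal transport: old and new}, Grundlehren der mathematischen Wissenschaften, vol.~338, Springer, Berlin, 2009.
\end{thebibliography}

\end{document}
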